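# Approximate Bayesian Forecasting without Identification: Finitely Many Summaries Are Nearly Sufficient at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) replaces the data by summary statistics, yet forecasts built on it are often hard to tell from exact Bayesian forecasts. Existing explanations assume that the summaries identify the parameter. We remove this assumption for stationary models whose densities are real-analytic in a $d$-dimensional parameter, under moment and short-memory conditions. The model may be unidentified and its Fisher information may be singular. We prove four results: i) almost every choice of $2d+1$ linear combinations of sufficiently many sample averages gives forecasts within $O(1/T)$ of the exact predictive in log score; ii) for every $\epsilon>0$, one finite set of sample averages loses at most $\epsilon$ of information about the parameter, and at most $\epsilon/T$ in log score, simultaneously for all sample sizes $T$ and all priors; iii) if the summaries include the past log scores of $m$ fixed forecasters, then $\epsilon$ decays faster than any power of $m$, and as $\exp(-cm^{1/d})$ under uniform analyticity; and iv) as the number of summaries grows, the approximate and exact predictives of the whole future merge at every true parameter value. The number $2d+1$ cannot be reduced, and the exponent $1/d$ cannot be improved by averages of functions of single observations. We verify the conditions for stochastic volatility, Markov-switching, ARMA and integer autoregressive models.

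*MSC2020 Subject Classification*: 62B05, 62F15, 62M20

## 1 Introduction

Approximate Bayesian computation (ABC) conducts inference by simulation. A draw from the prior is kept when the data it generates resemble the observed data, as judged by a vector of summary statistics. The result is exact only if the summaries are sufficient. For independent data, the Pitman–Koopman–Darmois theorem essentially confines sufficient statistics of fixed dimension to exponential families. Some loss is therefore expected, and the central question is how large it must be.

The large-sample theory of ABC addresses this question when the limit of the summaries is a one-to-one function of the parameter, usually with a Jacobian of full rank (Frazier et al., 2018; Li and Fearnhead, 2018; Martin et al., 2019). These conditions are hard to check in the models that need ABC. In many forecasting models they fail for every choice of summaries. Examples are a Markov-switching model in which two regimes coincide, and an ARMA model in which two roots cancel.

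Frazier, Maneesoonthorn, Martin and McCabe (2019), hereafter FMMM, proposed averaging the conditional predictive over the ABC posterior, and called this approximate Bayesian forecasting (ABF). They argued that the one-step approximate and exact predictives merge when both posteriors are consistent, and they found very close agreement numerically. They left open how nearness to sufficiency should be measured, and they chose among summaries by forecast performance without a supporting theorem. Weerasinghe et al. (2023) and Wang and Nott (2026) have since developed forecast-driven choices of the summaries and of the distance.

We address four questions: i) Can ABF be guaranteed to work without any identification condition? ii) Can a fixed number of summaries be nearly sufficient, however large the sample? iii) Does forecast performance supply such summaries? iv) How many summaries are necessary? The main answer is Theorem 2. In an analytic model, the obstruction of Pitman, Koopman and Darmois disappears once an arbitrarily small loss is allowed. The number of summaries then depends on the model and the permitted loss, and on neither the sample size nor the prior.

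Several earlier ideas are close to ours. In regular identified models, efficient estimators are asymptotically sufficient (Le Cam, 1956), and growing sets of moments approach full efficiency (Feuerverger and McDunnough, 1981; Gallant and Long, 1997). These results use a nonsingular information matrix. Huggins et al. (2017) obtain summaries from polynomial approximations of the log-likelihood. The error of such an approximation grows with the sample size, and this is the difficulty that our proof must overcome. Bansal et al. (2026) study information rates of summaries, and Li and Tang (2026) give guarantees for learned summaries.

The number $2d+1$ comes from embedding theory (Sauer et al., 1991). Sontag (2002) obtained it for the identification of analytic systems, and Shalizi (2021) proposed matching $2d+1$ random features in simulation-based inference. Belkin and Sinha (2015) used the Hilbert basis theorem to show that finitely many moments determine a member of a polynomial family. Identification alone does not give the rate $1/T$, for which we need a Lipschitz inequality that survives at singular points. Abraham et al. (2023) prove an inequality of this type for two-state hidden Markov models near independence. The use of resolution of singularities in Bayesian asymptotics is due to Watanabe (2009). Our Lemma 2(a) is a division estimate of a classical kind (Malgrange, 1966). To our knowledge, its consequences for summaries, uniformly in the sample size and the prior, are new.

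The paper is organized as follows. Section 2 defines the algorithm and the measures of loss. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The formal assumptions and all proofs are in the Appendix.

## 2 ABC: Inference and Forecasting

We observe $\mathbf y=(y_1,\dots,y_T)$ from a stationary process with values in a Borel subset $\mathcal Y$ of a Euclidean space. Under $\theta$, a block $w\in\mathcal Y^L$ has density $p_\theta(w)$ with respect to a product measure $dw$. The parameter space $\Theta\subset\mathbb R^d$ is a compact box, or a finite disjoint union of such boxes. The second case allows averaging over models. The prior $\Pi$ is any probability measure on $\Theta$.

### 2.1 ABC Inference

Let $\eta(\mathbf y)$ be a vector of summaries, and write the tolerance as $h/\sqrt T$. We use the 'noisy' form of accept/reject ABC (Fearnhead and Prangle, 2012).

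**Algorithm 1.**

1. Set $S=\eta(\mathbf y)+hT^{-1/2}U$, where the coordinates of $U$ are independent and uniform on $[-1,1]$.
2. Draw $\theta^i$ from $\Pi$, and simulate a series $\mathbf z^i$ of length $T$ under $\theta^i$.
3. Keep $\theta^i$ if $\|\eta(\mathbf z^i)-S\|_\infty\le hT^{-1/2}$.

The retained draws have law $\Pi_S$, the posterior given $S$. We allow $h=0$, in which case $\Pi_S$ is the posterior given $\eta(\mathbf y)$. The exact posterior is denoted by $\Pi_{\mathbf y}$.

The *window average* of a bounded function $\varphi:\mathcal Y^L\to\mathbb R$ is
$$\eta_\varphi(\mathbf y)=\frac1T\sum_{t=L}^T\varphi(y_{t-L+1:t}),$$
where an empty sum is zero. A sequence $\varphi_1,\varphi_2,\dots$ of such functions is a *complete dictionary* if, for every $L$, its members with window length $L$ determine finite signed measures on $\mathcal Y^L$. Sines and cosines with rational frequencies are one example, and indicators of rational orthants are another. Neither depends on the model. We fix a complete dictionary and write $\eta^{(m)}$ for the vector of its first $m$ window averages.

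### 2.2 Approximate Bayesian Forecasting

The exact and approximate predictives are
$$p(x\mid\mathbf y)=\int p_\theta(x\mid\mathbf y)\,\Pi_{\mathbf y}(d\theta),\qquad g(x\mid\mathbf y)=\int p_\theta(x\mid\mathbf y)\,\Pi_S(d\theta),$$
where $x$ is a value of $Y_{T+1}$. Let $\mathbb E$ denote expectation when $\theta\sim\Pi$ and the data are generated under $\theta$. Define
$$\mathcal I_T=\mathbb E\,\mathrm{KL}(\Pi_{\mathbf y}\,\|\,\Pi_S),\qquad \mathcal L_T=\mathbb E\,\mathrm{KL}\{p(\cdot\mid\mathbf y)\,\|\,g(\cdot\mid\mathbf y)\}.$$

The quantity $\mathcal L_T$ is the expected amount by which the exact predictive beats ABF in log score. The quantity $\mathcal I_T$ is the information about $\theta$ that the summaries discard. By the data-processing inequality, $\mathcal I_T$ also bounds the expected divergence between the exact and approximate predictive laws of the entire future. In particular, $\mathcal L_T\le\mathcal I_T$.

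Parameter uncertainty typically costs order $1/T$ in log score, so we measure $\mathcal L_T$ on that scale. Our measure of distance from sufficiency is
$$\mathcal E_T=\sup_\Pi\,(\mathcal I_T+T\mathcal L_T).$$
The supremum includes priors that depend on $T$, such as priors concentrated near a point where identification fails.

## 3 Accuracy of ABF

Assumption 1 in the Appendix requires that each $p_\theta(w)$ be positive and real-analytic in $\theta$. It also requires moments for the derivatives of the log-likelihood, and geometrically decaying dependence on the distant past. It says nothing about identification or Fisher information. Assumption 2, which is used only for the exponential rate, requires a common domain of analyticity.

### 3.1 Generic Summaries

**Theorem 1.** *Under Assumption 1 there is an $m_0$ with the following property. For every $m\ge m_0$ and Lebesgue-almost every $(2d+1)\times m$ matrix $\Gamma$, the summaries $\eta=\Gamma\eta^{(m)}$ satisfy*
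$$\sup_{T\ge1}\ \sup_{0\le h\le1}\mathcal E_T<\infty.$$

Thus $2d+1$ random combinations of enough standard features forecast within $C/T$ of the exact predictive, with one constant for all priors. The theorem holds because the limit of these summaries separates any two distributions in the model in proportion to their statistical distance.

### 3.2 Near Sufficiency and Scoring Rules

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every $\epsilon>0$ there are $m(\epsilon)<\infty$ and $h(\epsilon)>0$ such that, if $\eta=\eta^{(m)}$ with $m\ge m(\epsilon)$ and $h\le h(\epsilon)$, then*
$$\mathcal E_T\le\epsilon\qquad\text{for all }T\ge1.$$

*(ii) For each $m$ there are parameter values $\vartheta_1,\dots,\vartheta_m$, given by Chebyshev grids, with the following property. Let $\eta$ consist of a fixed set of $2d+1$ summaries from Theorem 1, together with the average log scores*
$$\frac1T\sum_{t=1}^T\log p_{\vartheta_i}(y_t\mid y_{1:t-1}),\qquad i=1,\dots,m.$$
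*If $h\le\exp(-m^{1/d})$, then for every $A>0$,*
$$\sup_{T\ge1}\mathcal E_T\le C_A\,m^{-A}.$$
*If Assumption 2 also holds, then $\sup_{T\ge1}\mathcal E_T\le C\exp(-cm^{1/d})$.*

The summaries in part (i) require no evaluation of a likelihood. Those in part (ii) require the conditional predictive, which ABF already uses, at $m$ fixed parameter values. Part (ii) gives a precise sense in which forecast performance is a good guide to summaries: the track records of a fixed panel of forecasters contain almost all the information in the sample.

The idea of the proof is as follows. With $m$ fixed, the summaries reproduce the log-likelihood only up to an error of order $\epsilon T$. Subtracting an estimate of the mean error reduces this to $\epsilon\sqrt T$, which still diverges. However, the log-likelihood lies in a closed space of functions that are automatically Lipschitz with respect to the statistical distance between parameter values. We project the approximation onto that space. The posterior has statistical diameter of order $T^{-1/2}$, even when its Euclidean diameter does not shrink. The projected error therefore varies by only $O(\epsilon)$ over the region that matters.

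Summing the bound in part (ii) over $T$ covers the expanding-window comparisons used by FMMM.

**Corollary 1.** *Under Assumptions 1 and 2, use the summaries of Theorem 2(ii) at date $T$, with $m=\lceil(K\log\log T)^d\rceil$ and $K$ large enough. Then $\sup_\Pi\sum_{T\ge3}\mathcal L_T<\infty$. Under Assumption 1 alone, the same holds with $m=\lceil(\log T)^a\rceil$, for any $a>0$.*

Indeed, in both cases $\mathcal L_T\le C/(T\log^2T)$. The expected total advantage of the exact forecaster over an infinite evaluation period is bounded.

### 3.3 Merging of Approximate and Exact Predictives

The next result holds under a fixed true value, which may be a singular point of the model.

**Theorem 3.** *Let Assumption 1 hold, and let $\Pi$ have a density on $\Theta$ that is bounded above and away from zero. Let the data be generated under any $\theta_0\in\Theta$.*

*(i) With the summaries of Theorem 1 and $h\le1$,*
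$$\mathrm{TV}\{p(\cdot\mid\mathbf y),g(\cdot\mid\mathbf y)\}=O_P(T^{-1/2}).$$

*(ii) With $\eta=\eta^{(m_T)}$, where $m_T\to\infty$ and $h_T\to0$ at any rates, this distance is $o_P(T^{-1/2})$. Moreover, $\mathrm{TV}(\Pi_{\mathbf y},\Pi_S)\to0$ in probability. Hence the two predictive laws of $(Y_{T+1},Y_{T+2},\dots)$ merge in total variation, in probability.*

Part (i) gives one-step merging with a rate, and without assuming that either posterior is consistent for $\theta_0$. Part (ii) concerns the whole future, as in Blackwell and Dubins (1962).

### 3.4 Lower Bounds

**Theorem 4.** *There are models for independent and identically distributed data, satisfying Assumptions 1 and 2, with the following properties. In each part, $h>0$ is fixed and $\eta$ is any fixed vector of $m$ window averages.*

*(i) For every $d$ there is a model in which, whenever $m\le2d$, some prior gives $\liminf_T\mathcal L_T>0$.*

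*(ii) For every $d$ there is a model in which, whenever all windows have length one,*
$$\liminf_{T\to\infty}\ \sup_\Pi\ \min(\mathcal I_T,T\mathcal L_T)\ge c\exp(-Cm^{1/d}).$$

*(iii) For every $d\ge2$ there is a model in which the same bound holds for windows of any length, with $1/(d-1)$ in place of $1/d$.*

For independent data, log scores are averages with windows of length one. Part (ii) therefore matches Theorem 2(ii) within that class. Part (iii) shows that, in a singular model, it can happen that no finite set of window averages is asymptotically sufficient at tolerance $h/\sqrt T$.

## 4 ABF in State Space and Other Time Series Models

**Proposition 1.** *Assumption 1 holds in each of the following models, whenever $\Theta$ lies in the stated open parameter region.*

*(a) Finite-state hidden Markov models with Gaussian or Poisson observations, where the transition probabilities, variances and Poisson means are positive analytic functions of $\theta$, and the Gaussian means are analytic. This includes finite mixtures.*

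*(b) The Poisson INAR(1) model, with thinning probability in $(0,1)$ and positive arrival rate.*

*(c) Causal and invertible Gaussian ARMA models, with common roots allowed. These also satisfy Assumption 2.*

*(d) The stochastic volatility model*
$$Y_t=e^{X_t/2}e_t,\qquad X_t=\theta_1X_{t-1}+\sqrt{\theta_2}\,e_t',$$
*with independent standard normal errors, $0<\theta_1<1$ and $\theta_2>0$.*

Models (b), (c) and (d) include the three simulation examples of FMMM. In models (a) and (c), the number of regimes or lags may exceed what the data need. The results of Section 3 apply to these overfitted models without change.

## 5 Discussion

The loss from using summaries can be made small once and for all. In an analytic model with short memory, one finite set of sample averages reproduces the exact posterior and predictive to any prescribed accuracy, on average under every prior and at every sample size. Identification of the parameter plays no part.

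The results have limits. The proof gives no computable value for $m_0$ or for the constants, and it does not address the cost of simulation. For positive tolerance we treat the noisy form of ABC. The model is assumed to be correctly specified. Assumption 1 excludes unit roots and mixture weights equal to zero, and we make no claim for the $\alpha$-stable model in the empirical study of FMMM. Finally, if windows of any length are allowed, our bounds under Assumption 2 place the worst-case number of summaries between the orders $(\log1/\epsilon)^{d-1}$ and $(\log1/\epsilon)^d$. We have not closed this gap.

## Appendix: Proofs

Let $\Theta^+$ be obtained by slightly enlarging each box of $\Theta$ in every direction, keeping the boxes disjoint. The model is defined on $\Theta^+$, and all function norms are taken there. We write $p_\bullet(w)$ for the function $\theta\mapsto p_\theta(w)$, and set
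$$\ell_T=\log p_\bullet(Y_{1:T}),\qquad b_\varphi(\theta)=E_\theta\varphi,\qquad M_q(X)=\sup_{\theta\in\Theta^+}(E_\theta|X|^q)^{1/q}.$$
Define $\delta_0=\log p_\bullet(Y_0)$ and, for $j\ge1$,
$$\delta_j=\log p_\bullet(Y_0\mid Y_{-j:-1})-\log p_\bullet(Y_0\mid Y_{-j+1:-1}).$$
Each $\delta_j$ is a function of $\theta$ that depends on $j+1$ consecutive observations, and
$$\ell_T=\sum_{j\ge0}\ \sum_{t=j+1}^T\delta_j(Y_{t-j:t}).\tag{1}$$

**Assumption 1.**

1. For every $L$ and $w\in\mathcal Y^L$, the function $p_\bullet(w)$ is positive and real-analytic on a neighbourhood of $\Theta^+$.
2. For all $N$ and $q$ there is a $C$ such that $M_q(\|\ell_L\|_{C^N})\le CL^C$ for all $L$.
3. The strong mixing coefficients satisfy $\alpha(j)\le Ce^{-cj}$, uniformly over $\Theta^+$.
4. $E_{\theta'}|\delta_j(\theta)|\le Ce^{-cj}$, uniformly over $\theta,\theta'\in\Theta^+$.

**Assumption 2.** The functions $\delta_j$ extend holomorphically to one fixed complex neighbourhood $\Omega$ of $\Theta^+$, and $M_4(\sup_\Omega|\delta_j|)\le Ce^{-cj}$.

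Assumption 1 is in force in Sections A.1–A.4. Constants, including those implied by $\lesssim$, never depend on $T$. They depend on the prior only in Section A.4.

### A.1 Lemmas

**Lemma 1.** *Fix $N$ and $q\ge2$. For all $j$ and $L$, and all $\varphi:\mathcal Y^L\to\mathbb R$:*

*(a) $M_q(\|\delta_j\|_{C^N})\lesssim e^{-cj}$;*

*(b) $\int|\varphi(w)|\,\|p_\bullet(w)\|_{C^N}\,dw\lesssim L^CM_2(\varphi)$;*

*(c) $M_q\big(\sum_{t=L}^T\{\varphi(Y_{t-L+1:t})-E_\theta\varphi\}\big)\lesssim L\sqrt T\,M_{2q}(\varphi)$.*

**Proof.** (a) The function $\delta_j$ is a signed sum of at most four log densities. By Assumption 1(2), the moments of $\|\delta_j\|_{C^{N+1}}$ grow at most polynomially in $j$. For all small $a>0$, the Gagliardo–Nirenberg inequality gives
$$\|G\|_{C^N}\lesssim\|G\|_{L^1}^a\|G\|_{C^{N+1}}^{1-a}.$$
Take $a\le1/(2q)$ and apply the Cauchy–Schwarz inequality. The claim follows because $E_{\theta'}\|\delta_j\|_{L^1}\lesssim e^{-cj}$.

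(b) Sobolev embedding gives $\|p_\bullet(w)\|_{C^N}\lesssim\sum_{|\beta|\le N+d}\int|\partial^\beta p_\theta(w)|\,d\theta$. The ratio $\partial^\beta p_\theta/p_\theta$ is a polynomial in derivatives of $\log p_\theta$. Now use Fubini's theorem, the Cauchy–Schwarz inequality and Assumption 1(2).

(c) A centred stationary sequence with $\alpha(j)\le Ce^{-cj}$ satisfies $\|\sum_{i\le n}\xi_i\|_q\le C'\sqrt n\,\|\xi_1\|_{2q}$, where $C'$ depends only on $(C,c,q)$ (Yokoyama, 1980; Doukhan, 1994). Apply this to each residue class of $t$ modulo $L$. ∎

By part (b), the function $b_\varphi=\int\varphi(w)p_\bullet(w)\,dw$ is smooth whenever $M_2(\varphi)<\infty$. The integral converges as a Bochner integral in every Sobolev space $H^n(\Theta^+)$.

**Lemma 2.** *There are an integer $s$, a closed subspace $\mathcal H$ of $H^s(\Theta^+)$, and a real-analytic map $F:\Theta^+\to\mathbb R^k$ with the following properties. Write $\|\cdot\|$ for the $H^s$ norm and $\rho(\theta,\theta')=|F(\theta)-F(\theta')|$.*

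*(a) For all $G\in\mathcal H$ and $\theta,\theta'\in\Theta$,*
$$|G(\theta)-G(\theta')|\le C_0\|G\|\,\rho(\theta,\theta').$$

*(b) The space $\mathcal H$ contains $\log p_\bullet(w)$ for almost every block $w$ of each length. It contains $b_\varphi$ whenever $M_2(\varphi)<\infty$.*

*(c) There is an $m_0$ such that, for $m\ge m_0$, the map $b=(b_{\varphi_1},\dots,b_{\varphi_m})$ satisfies $\rho(\theta,\theta')\lesssim|b(\theta)-b(\theta')|$ on $\Theta\times\Theta$. The same holds with $\Gamma b$ in place of $b$, for almost every $(2d+1)\times m$ matrix $\Gamma$.*

**Proof.** Write $\Delta G(\theta,\theta')=G(\theta)-G(\theta')$.

*Step 1: removing a null set.* Let $V_n$ be the closed span of the functions $b_{\varphi_i}$ in $H^n$, and take $v\in V_n^\perp$. The finite signed measure $\langle v,p_\bullet(w)\rangle\,dw$ on $\mathcal Y^L$ annihilates the dictionary, so it is zero. Letting $v$ run through a countable basis shows that $p_\bullet(w)\in V_n$ for almost every $w$. Call $w$ *good* if this holds for every $n$. Almost every block is good.

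*Step 2: finitely many generators.* The ring of functions that are real-analytic near a compact box is Noetherian (Frisch, 1967). The same is therefore true for $\Theta^+\times\Theta^+$. Consider the ideal generated by the functions $\Delta p_\bullet(w)$, over good blocks of all lengths. It is generated by finitely many of them, corresponding to blocks $w_1,\dots,w_k$. Set $F_i=p_\bullet(w_i)$.

Let $\mathcal A$ be the space of smooth $G$ such that $|\Delta G|\le C_G\,\rho$ on $\Theta^+\times\Theta^+$, for some finite $C_G$. For good $w$, the function $\Delta p_\bullet(w)$ is a combination of the $\Delta F_i$ with bounded coefficients. Hence $p_\bullet(w)\in\mathcal A$. Since $p_\bullet(w)$ is bounded away from zero, we also have $\log p_\bullet(w)\in\mathcal A$. At this stage we have no control of $C_G$.

*Step 3: a uniform constant.* We use resolution of singularities in the following form (Hironaka, 1964; Atiyah, 1970). Let a real-analytic function be nonzero as a germ at a point. Then a neighbourhood of the point is the image, under a proper analytic map, of a manifold of the same dimension on which the function is locally a monomial times a nonvanishing function.

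Apply this to $\rho^2$. We may ignore components of $\Theta^+\times\Theta^+$ on which $\rho\equiv0$, since $\Delta G$ vanishes there for every $G\in\mathcal A$. By compactness, the rest of $\Theta\times\Theta$ is covered by the images of finitely many analytic maps $\pi:[-1,1]^{2d}\to\Theta^+\times\Theta^+$. Each has a multi-index $\kappa$ such that
$$c|u^\kappa|\le\rho(\pi(u))\le C|u^\kappa|.$$

Let $G\in\mathcal A$ and $\tilde G=\Delta G\circ\pi$. Then $|\tilde G(u)|$ is bounded by a multiple of $|u^\kappa|$. It follows that $\partial_i^j\tilde G$ vanishes on $\{u_i=0\}$ for $j<\kappa_i$. Taylor's formula, applied in each variable in turn, gives
$$\tilde G(u)=u^\kappa\int_{[0,1]^{2d}}(\partial^\kappa\tilde G)(t_1u_1,\dots,t_{2d}u_{2d})\,\nu_\kappa(dt),\tag{2}$$
where $\nu_\kappa$ is a positive measure of mass $1/\kappa!$. Choose $s>\max|\kappa|+d/2$. Sobolev embedding gives
$$|\tilde G(u)|\lesssim\|G\|\,|u^\kappa|\qquad\text{on }[-1,1]^{2d},\tag{3}$$
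with a constant that does not depend on $G$.

Let $\mathcal H$ be the closure of $\mathcal A$ in $H^s$. Inequality (3) passes to $\mathcal H$, which proves (a). Part (b) follows from Step 2, because $b_\varphi$ is a Bochner integral of elements of $\mathcal H$.

*Step 4: proof of (c).* Each $w_i$ is good. Hence $F_i$ can be approximated in $H^s$ by a finite linear combination $\tilde F_i$ of the functions $b_{\varphi_j}$. Since $F_i-\tilde F_i\in\mathcal H$, part (a) gives $|\Delta(F-\tilde F)|\le\rho/2$ on $\Theta\times\Theta$ once the approximation is close enough. Then $\rho\le2|\Delta\tilde F|\lesssim|\Delta b|$, provided that $b$ includes all the functions used.

The coordinates of $b$ are smooth and satisfy (3), so they also satisfy (2). Thus $\Delta b\circ\pi=u^\kappa a(u)$, with $a$ smooth. Let $\mathcal K$ be the closure of $\{u:u^\kappa\ne0,\ \pi(u)\in\Theta\times\Theta\}$. The inequality just proved shows that $|a|\ge c>0$ on $\mathcal K$.

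Cover $\mathcal K$ by $O(\tau^{-2d})$ balls of radius $\tau$ with centres in $\mathcal K$, and let $\Gamma$ range over a bounded set. If $\Gamma a$ has a zero in $\mathcal K$, then $|\Gamma a|\lesssim\tau$ at some centre. For each centre, such matrices have measure $O(\tau^{2d+1})$. Letting $\tau\to0$ shows that $\Gamma a$ has no zero in $\mathcal K$ for almost every $\Gamma$. By compactness, $|\Gamma a|$ is then bounded away from zero on $\mathcal K$. This holds in each of the finitely many charts, so $\rho\lesssim|\Gamma\Delta b|$. ∎

Let $r=(r_j)_{j\ge0}$ be a sequence of maps $r_j:\mathcal Y^{j+1}\to C^s(\Theta^+)$. Define
$$R_T=\sum_{j\ge0}\sum_{t=j+1}^Tr_j(Y_{t-j:t}),\qquad[r]=\sum_{j\ge0}(j+1)^{C_1}M_4(\|r_j\|_{C^s}),$$
where $C_1\ge1$ is at least the exponent in Lemma 1(b) for $N=s$.

**Lemma 3.** *For $\theta,\theta'\in\Theta$,*
$$E_\theta\|R_T-E_\theta R_T\|^2\lesssim[r]^2\,T,\qquad\|E_\theta R_T-E_{\theta'}R_T\|\lesssim[r]\,T\rho(\theta,\theta').\tag{4}$$
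*Moreover,*
$$0\le E_\theta\{\ell_T(\theta)-\ell_T(\theta')\}\lesssim T\rho(\theta,\theta')^2.\tag{5}$$

**Proof.** For the first bound in (4), apply Lemma 1(c) to each derivative of $r_j$ at each parameter value. Then integrate over $\Theta^+$ and sum over $j$.

For the second bound, take a unit vector $v\in H^s$ and put $\varphi=\langle v,r_j\rangle$. Lemmas 2(a), 2(b) and 1(b) give
$$|\Delta b_\varphi|\lesssim(j+1)^{C_1}M_2(\|r_j\|)\,\rho.$$
Sum over $j$ and $t$, and take the supremum over $v$.

By (1) and Lemma 1(a), the bounds (4) apply to $\ell_T$. Kullback–Leibler divergences are nonnegative, so the middle term of (5) is at most $G(\theta)-G(\theta')$, where $G=E_\theta\ell_T-E_{\theta'}\ell_T\in\mathcal H$. Lemma 2(a) and (4) give (5). ∎

**Lemma 4.** *Suppose that an estimator $\hat\theta=\hat\theta(S)\in\Theta$ satisfies*
$$\sup_{\theta\in\Theta}E_\theta\{\sqrt T\rho(\hat\theta,\theta)\}^q\le C_q\qquad\text{for every }q.\tag{6}$$
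*Put $v=\mathbb E\,\mathrm{TV}(\Pi_{\mathbf y},\Pi_S)$. Then $\mathcal I_T+T\mathcal L_T\lesssim v^{1/4}$.*

*Suppose also that an $H^s$-valued function $\tilde\ell$ of $S$ satisfies*
$$\sup_{\theta\in\Theta}E_\theta\|\ell_T-\tilde\ell\|^2\le\epsilon^2T.\tag{7}$$
*Then $v\lesssim\epsilon^{1/2}$. The constants depend on $S$ only through the $C_q$.*

**Proof.** *Step 1: the bound on $v$.* We have $\ell_T\in\mathcal H$ almost surely. Projecting $\tilde\ell$ orthogonally onto $\mathcal H$ therefore preserves (7), so we may assume that $\tilde\ell\in\mathcal H$.

Let $B=\{\vartheta\in\Theta:\rho(\vartheta,\hat\theta)\le K/\sqrt T\}$. Let $\tilde\Pi$ be the probability measure proportional to $e^{\tilde\ell}1_B\,\Pi$, with $\tilde\Pi=\Pi$ if $\Pi(B)=0$. By Lemma 2(a),
$$\mathrm{TV}(\Pi_{\mathbf y},\tilde\Pi)\le\Pi_{\mathbf y}(B^c)+\operatorname{osc}_B(\ell_T-\tilde\ell)\le\Pi_{\mathbf y}(B^c)+\frac{2C_0K}{\sqrt T}\|\ell_T-\tilde\ell\|.$$
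By (6), $\mathbb E\,\Pi_{\mathbf y}(B^c)=\mathbb P(\theta\notin B)\lesssim1/K$. The measure $\tilde\Pi$ is a function of $S$, and $\Pi_S=\mathbb E(\Pi_{\mathbf y}\mid S)$. Convexity and the triangle inequality give
$$v\le2\,\mathbb E\,\mathrm{TV}(\Pi_{\mathbf y},\tilde\Pi)\lesssim K^{-1}+K\epsilon.$$
Take $K=\epsilon^{-1/2}$. The remaining steps do not use (7).

*Step 2: the bound on $\mathcal I_T$.* Let $\pi_{\mathbf y}$ and $\pi_S$ be the densities of the two posteriors with respect to $\Pi$. Put $\Lambda=\log\{\pi_{\mathbf y}(\theta)/\pi_S(\theta)\}$, where $\theta$ is the value that generated the data. Then $\mathcal I_T=\mathbb E\Lambda$ and $v=\mathbb E(1-e^{-\Lambda})_+$. Since $x\le(1+x)(1-e^{-x})$ for $x\ge0$, the Cauchy–Schwarz inequality gives
$$\mathcal I_T\le\{\mathbb E(1+\Lambda_+)^2\}^{1/2}\,v^{1/2}.$$
It remains to bound the first factor.

Partition $\Theta$ into the preimages under $F$ of grid cubes of side $T^{-1/2}$. Let $Q$ be the cell that contains $\theta$. Since $\Pi_{\mathbf y}(Q)\le1$,
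$$\Lambda\le\operatorname{osc}_Q\ell_T-\log\{\Pi(Q)\pi_S(\theta)\}.$$
By Lemma 2(a) and (5), we have $\operatorname{osc}_Q\ell_T\lesssim1+T^{-1/2}\|\ell_T-E_\theta\ell_T\|$. This has a bounded second moment by (4).

Given $S$, the parameter has density $\pi_S$. Each cell therefore contributes at most $e^{-x}$ to the conditional probability that $\Pi(Q)\pi_S(\theta)\le e^{-x}$. For $K\ge1$, the set $B$ meets $O(K^k)$ cells. Hence
$$\mathbb P\big[-\log\{\Pi(Q)\pi_S(\theta)\}\ge x\big]\lesssim K^ke^{-x}+K^{-1}.$$
The choice $K=e^{x/(k+1)}$ gives an exponential tail. Thus $\mathcal I_T\lesssim v^{1/2}$.

*Step 3: the bound on $\mathcal L_T$.* Since $\mathcal L_T\le\mathcal I_T$, we may assume that $T$ is large. Construct $\theta'$ so that, given $(\mathbf y,S)$, the pair $(\theta,\theta')$ is a maximal coupling of $\Pi_{\mathbf y}$ and $\Pi_S$. Take $\theta'$ to be independent of $Y_{T+1}$ given $(\theta,\mathbf y,S)$. The pairs $(\theta',S)$ and $(\theta,S)$ have the same law. Writing $\rho=\rho(\theta,\theta')$, we obtain from (6) that
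$$\mathbb P(\theta\ne\theta')=v,\qquad\mathbb E\rho^8\lesssim T^{-4},\qquad\mathbb E\rho^4\lesssim v^{1/2}T^{-2}.\tag{8}$$

Let $f=\log p_\bullet(Y_{T+1}\mid\mathbf y)$. Joint convexity of the divergence gives $\mathcal L_T\le\mathbb E\{f(\theta)-f(\theta')\}$. Let $w$ be the last $L=\lceil\log^2T\rceil$ observations of $\mathbf y$, and let $f_L=\log p_\bullet(Y_{T+1}\mid w)$. By Lemma 1(a), $\mathbb E\sup|f-f_L|\lesssim T^{-2}$. Therefore
$$\mathcal L_T\le\mathbb ED+O(T^{-2}),\qquad D=f_L(\theta)-f_L(\theta').$$
By Lemma 2, $|D|\le\xi\rho$, where $\xi=C_0\|f_L\|$ is a function of $(w,Y_{T+1})$. By Lemma 1(a), all moments of $\xi$ are bounded.

For every real $D$,
$$D\le D^2+(1-e^{-D})\,1\{|D|\le1\}.$$
By (8), $\mathbb ED^2\lesssim v^{1/4}/T$. The second term is bounded. In its expectation we may therefore replace the law $p_\theta(\cdot\mid\mathbf y)$ of $Y_{T+1}$ by $p_\theta(\cdot\mid w)$, at a cost of order $\mathbb E|f(\theta)-f_L(\theta)|\lesssim T^{-2}$. The expectation then becomes
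$$\mathbb E\int\{p_\theta(x\mid w)-p_{\theta'}(x\mid w)\}\,1\{|D|\le1\}\,dx\ \le\ \mathbb E\int p_{\theta'}(x\mid w)\,1\{|D|>1\}\,dx.\tag{9}$$

Outside an event of probability $O(T^{-2})$, we have $\rho\le T^{-1/4}$ and $C_0\|\log p_\bullet(w)\|\le T^{1/4}$. These inequalities imply that $p_{\theta'}(w)\ge p_\theta(w)/e$. They also imply that $|D|>1$ only if $\xi>T^{1/4}$. So the right side of (9) is at most
$$O(T^{-2})+e\iint\sup_\vartheta p_\vartheta(w,x)\,1\{\xi(w,x)>T^{1/4}\}\,dw\,dx.$$
By Lemma 1(b) and Markov's inequality, this is $O(T^{-2})$.

We have shown that $T\mathcal L_T\lesssim v^{1/4}+1/T$. This suffices when $T\ge v^{-1/4}$. Otherwise, $T\mathcal L_T\le T\mathcal I_T\lesssim v^{1/4}$ by Step 2. ∎

### A.2 Theorem 1

**Proof.** Take $m\ge m_0$ and $\Gamma$ as in Lemma 2(c). Let $\hat\theta$ be a measurable minimizer of $|S-\Gamma b(\cdot)|$ over $\Theta$. Then
$$\rho(\hat\theta,\theta)\lesssim|\Gamma b(\hat\theta)-\Gamma b(\theta)|\le2|S-\Gamma b(\theta)|.$$
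We have $E_\theta\eta^{(m)}=b(\theta)+O(1/T)$ and $h\le1$, so Lemma 1(c) gives (6). Apply Lemma 4 with $v\le1$. ∎

### A.3 Theorem 2

**Proof.** Assume that $h\le1$. Construct $\hat\theta$ as in Section A.2. In part (i), use only the first $m_0$ coordinates of $S$, with $\Gamma$ replaced by the identity. In part (ii), use only the $2d+1$ fixed summaries. Then (6) holds with constants that do not depend on $m$.

Suppose that there are functions $c_i\in C^s$ and a sequence $r$, none of which depends on $T$, such that
$$\ell_T=T\sum_i\eta_i\,c_i+R_T,\qquad[r]\le\epsilon,\qquad h\sum_i\|c_i\|\le\epsilon.\tag{10}$$
Write $\mu(\theta)=E_\theta R_T$, and define $\tilde\ell=T\sum_iS_ic_i+\mu(\hat\theta)$. This is a function of $S$, and
$$\|\ell_T-\tilde\ell\|\le\|R_T-\mu(\theta)\|+\|\mu(\theta)-\mu(\hat\theta)\|+\epsilon\sqrt T.$$
By (4) and (6), condition (7) holds with a constant multiple of $\epsilon$. Lemma 4 then gives $\sup_T\mathcal E_T\lesssim\epsilon^{1/8}$. It remains to establish (10).

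**Part (i):** By Lemma 1(a), we can choose $L$ so that the terms $r_j=\delta_j$, for $j\ge L$, contribute at most $\epsilon/2$ to $[r]$.

For $j<L$, let $\bar p=\sup_\theta p_\theta$ on $\mathcal Y^{j+1}$. By Lemma 1, the measure $\bar p\,dw$ is finite and $\delta_j\in L^4(\bar p\,dw;C^s)$. The dictionary members with window length $j+1$ span a dense subspace of $L^4(\bar p\,dw)$. Indeed, a continuous functional that annihilates them defines a finite signed measure, which must be zero.

It follows that $\delta_j$ can be approximated in $L^4(\bar p\,dw;C^s)$ by finite sums $\sum_i\varphi_ic_i$ over those members. Let $r_j$ be the error. The $L^4(\bar p\,dw)$ norm dominates $M_4$, so the terms $j<L$ can be made to contribute at most $\epsilon/2$. By (1), we obtain (10) for all large $m$ and all small $h$. Since $\epsilon$ is arbitrary, part (i) follows.

**Part (ii):** For bounded $m$, the first assertion of Lemma 4 suffices. Otherwise, let $I_m$ be tensor-product Chebyshev interpolation on each box of $\Theta^+$. Use $n\asymp m^{1/d}$ points per coordinate, and at most $m$ points $\vartheta_i$ in all. Write $I_mG=\sum_iG(\vartheta_i)c_i$.

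The standard one-dimensional estimates (Trefethen, 2013), applied in each coordinate, give $\sum_i\|c_i\|\lesssim m^C$. For every $A$ they give an $N$ such that
$$\|G-I_mG\|_{C^s}\lesssim m^{-A}\|G\|_{C^N}.$$
For $G$ holomorphic on $\Omega$, they give
$$\|G-I_mG\|_{C^s}\lesssim e^{-cm^{1/d}}\sup_\Omega|G|.$$

The average log score of $\vartheta_i$ is $\ell_T(\vartheta_i)/T$. Hence the identity in (10) holds with $r_j=\delta_j-I_m\delta_j$. By Lemma 1(a) and the bound $h\le e^{-m^{1/d}}$, we may take $\epsilon\lesssim m^{-A}$ for any $A$. Under Assumption 2, we may take $\epsilon\lesssim e^{-cm^{1/d}}$. ∎

### A.4 Theorem 3

**Proof.** Let $B(x)=\{\theta\in\Theta:\rho(\theta,\theta_0)\le x/\sqrt T\}$. We use the following volume estimate (Watanabe, 2009, Chapter 7). Let a nonnegative analytic function have a zero in a box without vanishing identically. Then the volume of its sublevel set at height $t$ is of exact order $t^\lambda\log^j(1/t)$ as $t\to0$, for some $\lambda>0$ and $j\ge0$. Applying this to $\rho(\cdot,\theta_0)^2$ gives a $\gamma>0$ such that
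$$\Pi\{B(Kx)\}\lesssim K^\gamma\,\Pi\{B(x)\}\qquad(K\ge1,\ x>0).\tag{11}$$
If $\rho(\cdot,\theta_0)$ vanishes on a whole box, (11) is immediate.

Let $A=\{\hat\theta\in B(R)\}$. For $R$ larger than a constant, (6) gives $\mathbb P(A)\ge\frac12\Pi\{B(R/2)\}$. For $i\ge1$ and $\theta\notin B(2^iR)$, it gives $P_\theta(A)\lesssim2^{-iq}$. Take $q>2\gamma$ and sum over dyadic shells, using (11). This yields
$$\mathbb P(A)\le\int P_\theta(A)^{1/2}\,\Pi(d\theta)\lesssim\Pi\{B(R)\}\lesssim\mathbb P(A).$$
By the Cauchy–Schwarz inequality, every $X\ge0$ therefore satisfies
$$\mathbb E(X\mid A)\lesssim\sup_{\theta\in\Theta}(E_\theta X^2)^{1/2},\tag{12}$$
uniformly in $R$.

The event $A$ is determined by $S$, so conditioning on it changes neither posterior. Put $v_A=\mathbb E\{\mathrm{TV}(\Pi_{\mathbf y},\Pi_S)\mid A\}$. By (12), Step 1 of Lemma 4 applies conditionally on $A$. It gives $v_A\lesssim\epsilon^{1/2}$ whenever (7) holds.

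The bounds (8) also hold conditionally on $A$, with $v_A$ in place of $v$. By convexity, $\mathrm{TV}(p,g)\le\mathbb E(|f(\theta)-f(\theta')|\mid\mathbf y,S)$. Hence
$$\mathbb E\{\sqrt T\,\mathrm{TV}(p,g)\mid A\}\le C_0\,\mathbb E\{\|f\|\sqrt T\rho(\theta,\theta')\mid A\}\lesssim v_A^{1/4}.$$

We now transfer these bounds to $\theta_0$. By (5) and Pinsker's inequality, the laws of $(\mathbf y,S)$ under $\theta_0$ and under any $\theta\in B(1/R)$ differ by $O(1/R)$ in total variation. Let $X\ge0$ be a function of $(\mathbf y,S)$. Averaging over $B(1/R)$ gives
$$E_{\theta_0}\min(1,X)\le P_{\theta_0}(A^c)+\frac CR+\frac{\mathbb E(X1_A)}{\Pi\{B(1/R)\}}\lesssim\frac1R+R^{2\gamma}\,\mathbb E(X\mid A).$$

**Part (i):** Take $X=\sqrt T\,\mathrm{TV}(p,g)/x$. Let $x\to\infty$, and then let $R\to\infty$.

**Part (ii):** Take $X=\mathrm{TV}(\Pi_{\mathbf y},\Pi_S)+\sqrt T\,\mathrm{TV}(p,g)$. By Section A.3, for each $\epsilon>0$ condition (7) holds for all large $T$. Hence $\mathbb E(X\mid A)\to0$ for fixed $R$. Now let $R\to\infty$. ∎

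### A.5 Theorem 4

**Proof.** We use one fact about the added noise. Suppose that $(W_T,\zeta_T)$ converges in law to $(W,\zeta)$, with $0\le W_T\le1$. For almost every $x$, both
$$P(\|\zeta_T-x\|_\infty\le h)\qquad\text{and}\qquad E\big[W_T1\{\|\zeta_T-x\|_\infty\le h\}\big]$$
converge to their limiting counterparts. By Scheffé's lemma, $\zeta_T+hU$ converges in total variation, and
$$E\operatorname{Var}(W_T\mid\zeta_T+hU)\to E\operatorname{Var}(W\mid\zeta+hU)\ge E\operatorname{Var}(W\mid\zeta).\tag{13}$$

Each prior below is uniform on two points, $\theta^0$ and $\theta^1$. Put $W_T=\Pi_{\mathbf y}(\{\theta^1\})$. Since the data are independent, Pinsker's inequality gives
$$\mathcal I_T\ge2\,\mathbb E\operatorname{Var}(W_T\mid S),\qquad\mathcal L_T\ge2\,\mathrm{TV}(p_{\theta^0},p_{\theta^1})^2\,\mathbb E\operatorname{Var}(W_T\mid S).\tag{14}$$

**Part (i):** Let $\mathcal Y=\{1,\dots,2d+3\}$. For each $d$-dimensional face of the probability simplex on $\mathcal Y$, take one box, and map it onto that face by the polynomial stick-breaking map. Let $p_\theta$ be the average of the resulting probability vector and the uniform law. Both assumptions hold.

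The expectations of $2d$ window functions define a continuous map from the union of these faces to $\mathbb R^{2d}$. By the van Kampen–Flores theorem, no continuous map from the $d$-skeleton of the $(2d+2)$-simplex to $\mathbb R^{2d}$ is injective (Matoušek, 2003, Chapter 5). So there are laws $p_{\theta^0}\ne p_{\theta^1}$ whose summaries have the same limit $b$.

Under either value, $\sqrt T(S-b)$ converges in total variation to a centred Gaussian vector plus $hU$. Both limiting densities are positive on $(-h,h)^m$. The ABC posterior therefore stays away from a point mass with probability bounded below, whereas the exact posterior is consistent. Thus $\liminf_T\mathbb E\operatorname{Var}(W_T\mid S)>0$, and (14) applies.

**Parts (ii) and (iii):** On the torus $\mathcal Y=[0,2\pi)^{d'}$, let
$$\psi(y)=\sum_{n\in\mathbb Z^{d'}}2^{-\|n\|_1}e^{in\cdot y},\qquad p_{a,u}(y)\propto\exp\{a\psi(y-u)\},\qquad u\in[0,7]^{d'}.$$
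For part (ii), take $d'=d$, $a=1$ and $\theta=u$. For part (iii), take $d'=d-1$ and $\theta=(a,u)$, with $|a|\le1$. The log densities are bounded and holomorphic on a fixed complex neighbourhood, so both assumptions hold.

Let $\theta^0=u$ in part (ii) and $\theta^0=(0,u)$ in part (iii), where $u\in[0,2\pi)^{d'}$ is chosen below. Obtain $\theta^1$ by adding $T^{-1/2}$ to the first coordinate. Up to an additive constant, the score in this direction is $\chi(\cdot-u)$. Here $\chi=-\partial_1\psi$ in part (ii), and $\chi=\psi$ in part (iii).

Let $\zeta_T=\sqrt T\{\eta-b(\theta^0)\}$, where $b$ is the limit of the summaries. Under $\theta^0$, the central limit theorem for finitely dependent sequences shows that $(W_T,\zeta_T)$ converges in law to $(W,\zeta)$. Here $(Z,\zeta)$ is jointly Gaussian, $Z$ is the limit of the normalized score, and $W$ is the logistic transform of $Z-\frac12\operatorname{Var}Z$. The variance of $Z$ is a constant of the model. It follows that
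$$E\operatorname{Var}(W\mid\zeta)\ge c\operatorname{Var}(Z\mid\zeta).$$

Let $\varphi_1,\dots,\varphi_m$ now denote the window functions in $\eta$. Put $\bar\varphi_i(y)=\sum_lE_{\theta^0}(\varphi_i\mid Y_l=y)$, where the sum is over positions in the window. Split $\zeta_{T,i}$ into the centred normalized sum of $\bar\varphi_i(Y_t)$ and a remainder. The remainder is asymptotically uncorrelated with every normalized sum of a function of single observations. Conditioning on both pieces can only reduce the variance. Therefore $\operatorname{Var}(Z\mid\zeta)$ is at least the squared $L^2(p_{\theta^0})$ distance from $\chi(\cdot-u)$ to
$$V=\operatorname{span}\{1,\bar\varphi_1,\dots,\bar\varphi_m\}.$$

The space $V$ does not depend on $u$. In part (ii), this is because $\bar\varphi_i=\varphi_i$. In part (iii), it is because $p_{\theta^0}$ is uniform for every $u$. The densities are bounded below, so we may measure the distance under the uniform law, at the cost of a constant.

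For uniform $u$, the second-moment operator of $\chi(\cdot-u)$ has eigenvalues $|\hat\chi(n)|^2$. Let $J=\lceil(m+2)^{1/d'}\rceil$. The eigenvalues with $n\in\{1,\dots,J\}^{d'}$ are all at least $4^{-d'J}$, and there are at least $m+2$ of them. Since $\dim V\le m+1$, the mean squared distance to $V$ is at least $4^{-d'J}$. Choose a $u$ that attains this bound.

Finally, $\mathbb E\operatorname{Var}(W_T\mid S)\ge\frac12E_{\theta^0}\operatorname{Var}_{\theta^0}(W_T\mid S)$, and $\mathrm{TV}(p_{\theta^0},p_{\theta^1})\ge cT^{-1/2}$. The claims follow from (13) and (14). ∎

### A.6 Proposition 1

Suppose that a model has latent variables $X$ with joint density $p_\theta(x,w)$. Every derivative of $\log p_\theta(w)$ is a polynomial in the ratios
$$\frac{\partial^\beta p_\theta(w)}{p_\theta(w)}=E_\theta\left\{\frac{\partial^\beta p_\theta(X,w)}{p_\theta(X,w)}\,\Big|\,w\right\}.\tag{15}$$
In all four models, the observations have uniformly bounded moments of every order.

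#### A.6.1 Hidden Markov and INAR(1) Models

Take $X$ to be the regimes in model (a), and the numbers of survivors in model (b). Then $p_\theta(w)$ is a finite sum of positive analytic terms. The logarithm of each term, and each derivative of that logarithm, is $O(L+|w|^2)$ uniformly in $x$. With (15), this proves parts (1) and (2) of Assumption 1.

In model (a), the transition probabilities are bounded below, which gives part (3). The predicted regime probabilities are also bounded below. They forget their initial value at a geometric rate, uniformly in the observations (Cappé et al., 2005, Chapter 4). Hence $|\delta_j|\lesssim e^{-cj}$ for $j\ge1$, which is part (4).

Model (b) is a Markov chain, so $\delta_j=0$ for $j\ge2$. Two copies that share their arrivals, and the lifetimes of those arrivals, agree once both initial populations have died. For stationary starts, the probability that this has not happened by time $j$ decays geometrically. This gives part (3).

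#### A.6.2 Gaussian ARMA Models

Choose a small complex neighbourhood $\Omega$ of $\Theta^+$. On $\Omega$, both lag polynomials have no zeros in a fixed disc of radius greater than one, and the analytically continued spectral density has real part bounded away from zero. The continued covariance matrices $\Sigma_j$ then satisfy $\operatorname{Re}x^*\Sigma_jx\ge c|x|^2$. Their inverses are therefore uniformly bounded, and the prediction variances have real part at least $c$.

The coefficients of the infinite-past predictor decay geometrically. Their truncation at lag $j$ thus solves the order-$j$ Yule–Walker equations with a geometrically small residual. It follows that the order-$j$ coefficients and prediction variances converge geometrically, uniformly on $\Omega$.

Hence $\delta_j$ is holomorphic on $\Omega$, and $M_q(\sup_\Omega|\delta_j|)\lesssim e^{-cj}$ for every $q$. This gives Assumption 2. With (1) and Cauchy's estimates, it also gives parts (1), (2) and (4) of Assumption 1. For a Gaussian process with spectral density bounded below, $\alpha(j)\lesssim\sum_{i\ge j}|\operatorname{Cov}(Y_0,Y_i)|$ (Doukhan, 1994, Section 2.1). This gives part (3).

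#### A.6.3 Stochastic Volatility

The log observation density is
$$u_t(x)=-\tfrac12\{\log2\pi+x+y_t^2e^{-x}\}.$$
It is concave in $x$ and does not involve $\theta$. Also, $e^{u_t(x)}\le e^{-x/2}$. The Gaussian density of $X_{1:L}$ is locally holomorphic in $\theta$, with a Gaussian envelope. This gives part (1). Part (3) is inherited from the Gaussian autoregression.

For part (2), we have $p_\theta(w)\le e^{CL}$, and Jensen's inequality gives $-\log p_\theta(w)\lesssim L+|w|^2$. For small $c$,
$$E_\theta(e^{c|X|^2}\mid w)\le e^{CL}/p_\theta(w).$$
Therefore $E_\theta(|X|^{2q}\mid w)\lesssim(L+|w|^2)^q$. The ratio inside the expectation in (15) is $O\{(L+|X|^2)^{|\beta|}\}$, and part (2) follows.

For part (4), take $j\ge1$ and relabel the block as $y_0,\dots,y_j$. Define
$$\Psi(a,b)=\log E_\theta\exp\Big\{au_0(X_0)+\sum_{0<t<j}u_t(X_t)+bu_j(X_j)\Big\},$$
where the expectation is over $X$ alone. Then
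$$\delta_j(\theta)=\Psi(1,1)-\Psi(1,0)-\Psi(0,1)+\Psi(0,0)=\int_0^1\!\!\int_0^1\operatorname{Cov}_{a,b}\{u_0(X_0),u_j(X_j)\}\,da\,db.$$
The covariance is taken under the correspondingly tilted law of $X$.

We use the covariance inequality of Menz (2014). Let a law on $\mathbb R^{j+1}$ have density proportional to $e^{-H}$. Suppose that $\partial_i^2H\ge Q_{ii}$, and that $|\partial_i\partial_lH|\le-Q_{il}$ for $i\ne l$, where $Q$ is positive definite. Then
$$|\operatorname{Cov}(G_1,G_2)|\le\sum_{i,l}(Q^{-1})_{il}\,\|\partial_iG_1\|_2\,\|\partial_lG_2\|_2.$$
Each $u_t$ is concave and $\theta_1>0$, so this applies with $Q$ equal to the precision matrix of the autoregression. In particular, $(Q^{-1})_{0j}\lesssim\theta_1^j$.

It remains to bound the norms of $u_t'(X_t)=\frac12(y_t^2e^{-X_t}-1)$. The tilted law is a Gaussian law with covariance $Q^{-1}$ and uniformly bounded means, reweighted by a coordinatewise increasing function. Gaussian vectors with nonnegative covariances are associated (Pitt, 1982). The reweighting therefore cannot increase the expectation of the decreasing function $e^{-2X_t}$, which is thus uniformly bounded. We conclude that
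$$|\delta_j(\theta)|\lesssim\theta_1^j(1+y_0^2)(1+y_j^2).$$
Taking expectations under any $\theta'\in\Theta^+$ proves part (4). ∎
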